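\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Th}{\mathbf{\Theta}}
\newcommand{\tv}{d_{\mathrm{TV}}}

\begin{document}

\title{How much correlation can inference for an unpenalised coefficient tolerate?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

\citet{LS2017} estimate a pre-specified coefficient in a Gaussian linear model, with $s$ signal variables among $p$, by leaving that coefficient out of the Lasso penalty.  Under a compatibility condition, their estimator is asymptotically normal, with the variance it would have if the other coefficients were known, provided that the largest sample correlation $\|\Th\|_\infty$ between the variable of interest and the others is $o(s^{-1}\log^{-1/2}p)$.  They regard this requirement as strong, and suggest de-biasing, perhaps with the bootstrap, for settings where it fails.

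We show that, in the worst case over designs, no method can weaken the requirement, even in its logarithm.  This holds whenever $s \leq p^{1-\eta}$ for a fixed $\eta > 0$ and $n$ is at least a large multiple of $s\log p$, and it remains true if compatibility is strengthened to restricted isometry with any fixed constant $\delta \in (0,1/10]$.  We then let $\delta$ tend to zero.  For known noise level, $s \geq p^{1/2+\eta}$ and $\delta \geq 1/p$, a nonlinear correction relaxes the requirement by a factor $\log(1/\delta)$.  We prove that this factor is optimal when also $s \leq p^{2/3-\eta}$, $\delta \geq p^{-\eta/100}$ and $n \gg s\delta^{-2}\log p$.

The problem amounts to estimating a linear functional of a sparse vector.  Lower bounds of the order that we need are known for $s \leq p^{1/2-\eta}$: see \citet{CCT2017} and \citet{XH2025} for the sequence model, and \citet{CaiGuo2017} and \citet{XH2026} for random designs.  We claim no novelty in that range.  The restriction on $s$ in those bounds is not merely technical.  For orthogonal designs, the error in estimating the sum of the coefficients is of order $s\log^{1/2}(1+p/s^2)$ standard errors \citep{CCT2017}, which stops growing at $s = p^{1/2}$.  Our main finding is that this elbow disappears entirely, logarithm included, under restricted isometry with a fixed constant.

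\section{Can the condition on $\Th$ be weakened?}

Consider the model $Y = \X\beta^0 + \epsilon$, where $\epsilon \sim N_n(0,\sigma^2I)$ with $\sigma$ known, and where the deterministic columns $X_0,X_1,\ldots,X_p$ of $\X$ have length $n^{1/2}$.  The index set of interest is $G := \{0\}$, and $\beta^0$ belongs to $\mathcal{B} := \{\beta : \|\beta_{-G}\|_0 \leq s\}$.  With $P_G$ the orthogonal projection onto the span of $X_0$, put
\[
\Th := n^{-1}X_0^T\X_{-G}, \qquad \Z := n^{-1/2}(I-P_G)\X_{-G}.
\]
We will use the restricted isometry condition of \citet{CandesTao2005}:
\begin{description}
\item[\textbf{(RI)}] For all $b \in \R^p$ with $\|b\|_0 \leq 3s$, we have $(1-\delta)\|b\|_2^2 \leq \|\Z b\|_2^2 \leq (1+\delta)\|b\|_2^2$.
\end{description}
For $\delta \leq 1/10$, this implies the compatibility condition (A1) of \citet{LS2017}, with $\phi_0 = 1/2$, for all supports at once (see the proof of Lemma~\ref{Lem:Lasso}).  A lower bound under \textbf{(RI)} therefore applies to their setting.

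Let $\mathcal{X}(\theta,\delta)$ be the set of designs that satisfy \textbf{(RI)} and $\|\Th\|_\infty \leq \theta$.  Since $\Theta_j^2 = 1 - \|Z_j\|_2^2 \leq \delta$, we lose nothing by assuming $\theta \leq \delta^{1/2}$.  Estimators may be randomised, and may depend on $\X$, $s$, $\delta$ and $\sigma$.  Define the worst-case minimax error, in standard errors, by
\[
\mathcal{R}(\theta,\delta) := \sup_{\X \in \mathcal{X}(\theta,\delta)} \inf\Bigl\{t > 0 : \inf_{\hat\beta_G}\sup_{\beta^0 \in \mathcal{B}} \PP\bigl(n^{1/2}|\hat\beta_G - \beta_G^0| > \sigma t\bigr) \leq \frac14\Bigr\}.
\]
We say that \emph{oracle inference is possible} if some estimator has $n^{1/2}(\hat\beta_G - \beta_G^0)/\sigma \stackrel{d}{\rightarrow} N(0,1)$ as $p \rightarrow \infty$, uniformly over $\mathcal{X}(\theta,\delta) \times \mathcal{B}$.

Throughout, $\eta \in (0,1/12)$ is fixed and $\kappa := \eta/100$.  Unless we say otherwise, constants depend only on $\eta$, and $o(1)$ terms vanish as $p \rightarrow \infty$, uniformly in the other parameters.  Let
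\[
\omega := \begin{cases} 1 & \text{if } s \leq p^{1/2-\eta} \quad \text{(Case I)}, \\ 1/\log(1/\delta) & \text{if } p^{1/2-\eta} < s \leq p^{2/3-\eta} \quad \text{(Case II)}, \\ \delta^2 & \text{if } p^{2/3-\eta} < s \leq p^{1-\eta} \quad \text{(Case III)}. \end{cases}
\]
Both of our theorems are proved in the Appendix.

\begin{thm}
\label{Thm:Lower}
There exist $c, C > 0$ such that the following holds for large $p$.  Suppose that
\begin{equation}
\label{Eq:Range}
1 \leq s \leq p^{1-\eta}, \quad p^{-\kappa} \leq \delta \leq 1/10, \quad 0 < \theta \leq \delta^{1/2}, \quad n \geq Cs\delta^{-2}\log p.
\end{equation}
Then there are a design $\X \in \mathcal{X}(\theta,\delta)$ and priors $\pi_+,\pi_-$ on $\mathcal{B}$ such that
\[
\pm n^{1/2}\beta_G^0/\sigma \geq c\,\omega\,\theta s\log^{1/2}p \qquad \pi_\pm\text{-almost surely},
\]
while the two marginal distributions of $Y$ are at total variation distance $o(1)$.
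\end{thm}

\begin{cor}
\label{Cor:Fixed}
Fix $\delta \in (0,1/10]$ and assume~\eqref{Eq:Range}.  Then for large $p$, with constants depending only on $\eta$ and $\delta$,
\[
\mathcal{R}(\theta,\delta) \asymp 1 + \theta s\log^{1/2}p.
\]
Oracle inference is possible if and only if $\theta = o(s^{-1}\log^{-1/2}p)$.  The partially penalised Lasso attains both the rate and the threshold.
\end{cor}
\begin{proof}
The positive statements are those of \citet{LS2017}.  In detail, write $\gamma := n^{1/2}\beta_{-G}^0/\sigma$ and $y := (I-P_G)Y/\sigma$.  If $\hat\gamma$ is the Lasso estimator of Lemma~\ref{Lem:Lasso}, then the partially penalised Lasso satisfies
\[
n^{1/2}(\hat\beta_G - \beta_G^0)/\sigma = \xi_0 - \Th(\hat\gamma - \gamma), \qquad \xi_0 := X_0^T\epsilon/(\sigma n^{1/2}) \sim N(0,1),
\]
and $|\Th(\hat\gamma - \gamma)| \lesssim \theta s\log^{1/2}p$ with probability $1 - o(1)$.

Conversely, let $t := c\,\omega\,\theta s\log^{1/2}p$.  If $\mathcal{R}(\theta,\delta) < t$, then the sign of some estimator tests $\pi_+$ against $\pi_-$ with both errors at most $1/4$, contradicting Theorem~\ref{Thm:Lower}.  Comparing the two points $\beta^0 = (\pm\sigma n^{-1/2}/2,0,\ldots,0)$ gives $\mathcal{R}(\theta,\delta) \geq 1/2$ in the same way.  Finally, suppose that oracle inference is possible and that $t \geq t_0 > 0$ along a subsequence.  Then $\{\hat\beta_G > 0\}$ has probability at least $\Phi(t_0) - o(1)$ under $\pi_+$ and at most $\Phi(-t_0) + o(1)$ under $\pi_-$, which is again a contradiction.
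\end{proof}

Likewise, on the design of Theorem~\ref{Thm:Lower}, any confidence interval with coverage $1-\alpha$ over $\mathcal{B}$ has length at least $2\sigma t n^{-1/2}$ with probability at least $1 - 2\alpha - o(1)$ under $\pi_+$.  Any gain from de-biasing or bootstrapping must therefore come from information about the design beyond $\|\Th\|_\infty$ and a fixed isometry constant.  The difficult designs are not exotic: their nuisance part can be taken to be a typical Gaussian matrix with about $s\delta^{-2}\log p$ rows, after centring and rescaling.

The idea behind Case III is as follows.  We draw the design and the coefficients together, from a model with two factors.  One factor, $U$, is proportional to the response, and the other, $V$, is hidden.  Some columns load on $U+V$, with random signs.  Others load on $V$ alone.  The latter are suppressor variables: they are marginally independent of the response, but have non-zero regression coefficients.  Because the data say little about $V$, the sign of the sum of these coefficients can be concealed by matching a \emph{bounded} number of moments.  This is why no logarithm is lost.

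Covariance perturbations that tie a sparse set of columns to the response appear in \citet{CaiGuo2017}, \citet{JM2018} and \citet{XH2026}, and \citet{Lu2026} uses priors on spiked precision matrices for dense regression.  Matching moments along a hidden direction is an idea of \citet{DKS2017}.  Our use of duality in Case II follows \citet{LNS1999} and \citet{CaiLow2011}.

\section{More nearly isometric designs}

When $\delta \rightarrow 0$ and $s$ is well above $p^{1/2}$, the partially penalised Lasso's condition can be relaxed.  We de-bias the nuisance coefficients with $M = I$, in the notation of \citet{LS2017}, and then apply to each of them a transformation whose mean is a smooth rounding function.

Let $A$ be a large constant, and put
\[
k := \Bigl\lceil \frac{3\log p}{\log(1/\delta)} \Bigr\rceil + 1, \qquad w := \frac{A\log^{1/2}p}{\log(1/\delta)}, \qquad \psi(x) := \frac{4^k}{\binom{2k}{k}}\int_0^x \sin^{2k}(t/w)\,dt.
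\]
The function $\psi$ is very flat at the origin and stays within $\pi w$ of the identity.  Expanding the integrand gives $\psi(x) = x + \sum_{i=1}^k a_i\sin(2ix/w)$, where $a_i := (-1)^i(w/i)\binom{2k}{k+i}/\binom{2k}{k}$.  Hence, with $\Gamma := \Z^T\Z$, the function
\[
f_j(x) := x + \sum_{i=1}^k a_i e^{4i^2\Gamma_{jj}/w^2}\sin(2ix/w)
\]
has mean $\psi(x)$ when evaluated at a $N(x,2\Gamma_{jj})$ random variable.  Unbiased estimation of trigonometric functions in this way is familiar from \citet{LNS1999} and \citet{CaiJin2010}.

Now draw $\xi' \sim N_n(0,I-P_G)$ independently of $Y$, and let $\hat\gamma$ be the Lasso estimator of Lemma~\ref{Lem:Lasso} computed from $y + \xi'$.  Define
\[
u := \hat\gamma + \Z^T(y - \xi' - \Z\hat\gamma), \qquad \tilde\beta_G := \frac{X_0^TY}{n} - \frac{\sigma}{n^{1/2}}\sum_{j=1}^p \Theta_jf_j(u_j).
\]

\begin{thm}
\label{Thm:Upper}
Let $p^{1/2+\eta} \leq s \leq p^{1-\eta}$ and $1/p \leq \delta \leq 1/10$.  Then, uniformly over $\X \in \mathcal{X}(\theta,\delta)$ and $\beta^0 \in \mathcal{B}$, with probability $1 - o(1)$,
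\[
\bigl|n^{1/2}(\tilde\beta_G - \beta_G^0)/\sigma - \xi_0\bigr| \lesssim \frac{\theta s\log^{1/2}p}{\log(1/\delta)}.
\]
\end{thm}

\begin{cor}
\label{Cor:Delta}
Assume~\eqref{Eq:Range}, and let $p^{1/2+\eta} \leq s \leq p^{2/3-\eta}$.  Then for large $p$,
\[
\mathcal{R}(\theta,\delta) \asymp 1 + \frac{\theta s\log^{1/2}p}{\log(1/\delta)},
\]
and oracle inference is possible if and only if the last term tends to zero.
\end{cor}
\begin{proof}
Argue as for Corollary~\ref{Cor:Fixed}, using Theorem~\ref{Thm:Upper} and Case II of Theorem~\ref{Thm:Lower}.
\end{proof}

Thus, under~\eqref{Eq:Range} and throughout $p^{1/2+\eta} \leq s \leq p^{1-\eta}$, the condition of \citet{LS2017} is necessary if $\delta$ is fixed, and is not necessary if $\delta \rightarrow 0$.  When $\delta$ is a small negative power of $p$, it suffices that $\theta = o(s^{-1}\log^{1/2}p)$, a gain of a full factor of $\log p$.  We have not determined the exact dependence on $\delta$ for $s > p^{2/3-\eta}$, where our bounds have factors $\delta^2$ and $1/\log(1/\delta)$, nor in the transition near $s = p^{1/2}$.

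\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix}

We take $p$ to be large throughout.  The first lemma is standard \citep[e.g.][]{BRT2009}.

\begin{lemma}
\label{Lem:Lasso}
Assume \textbf{(RI)} with $\delta \leq 1/10$.  Let $y = \Z\gamma + \xi$, where $\|\gamma\|_0 \leq s$ and $\xi$ is centred Gaussian with covariance at most $2I$.  Let $\hat\gamma$ minimise $\frac12\|y - \Z b\|_2^2 + \lambda\|b\|_1$, where $\lambda := 8\log^{1/2}p$.  Then there is a universal $C_1$ such that, with probability at least $1 - 2p^{-3}$,
\[
\|\hat\gamma - \gamma\|_2 + s^{-1/2}\|\hat\gamma - \gamma\|_1 \leq C_1(s\log p)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $S$ have size $s$ and contain the support of $\gamma$, and suppose that $\|b_{S^c}\|_1 \leq 3\|b_S\|_1$.  Split $S^c$ into blocks $T_1,T_2,\ldots$ of size $s$ in decreasing order of $|b_j|$, and put $b' := b_{S \cup T_1}$.  Then $\sum_{i \geq 2}\|b_{T_i}\|_2 \leq s^{-1/2}\|b_{S^c}\|_1 \leq 3\|b'\|_2$.  It follows that $\langle \Z b',\Z b\rangle \geq (1-4\delta)\|b'\|_2^2$, so $\|\Z b\|_2 \geq \|b'\|_2/2$.  This gives compatibility with $\phi_0 = 1/2$.

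With the stated probability, $\|\Z^T\xi\|_\infty \leq \lambda/2$.  On this event, $b := \hat\gamma - \gamma$ satisfies $\|\Z b\|_2^2 + \lambda\|b_{S^c}\|_1 \leq 3\lambda\|b_S\|_1$, so $\|b'\|_2 \leq 12\lambda s^{1/2}$.  Both $\|b\|_2$ and $s^{-1/2}\|b\|_1$ are at most $4\|b'\|_2$.
\end{proof}

\begin{lemma}
\label{Lem:Moments}
Let $1 \leq k \leq L$ be integers, let $0 < r \leq 1/2$ and put $w := k/(12L)$.  There exist a measure $\lambda_1$ on $[-1,1]$ of mass at most $2$, with $\int x\,d\lambda_1 = w$, and a measure $\lambda_2$ on $[-r,r]$ of mass at most $r^{-k}$, such that all odd moments of $\lambda_1 + \lambda_2$ of order at most $L$ vanish.
\end{lemma}
\begin{proof}
For a polynomial $P(x) = \sum_{l=0}^L c_lx^l$, define the seminorms
\[
N_1(P) := \inf_{a \in \R}\sup_{|x| \leq 1}|P(x) - ax|, \qquad N_2(P) := \sup_{|x| \leq r}|P(x)|.
\]
By Bernstein's inequality, a polynomial of degree at most $L$ that is bounded by $1$ on $[-1,1]$ is bounded by $\{|z| + (1+|z|^2)^{1/2}\}^L \leq e^{L|z|}$ at $z \in \mathbb{C}$.  Cauchy's estimate on $|z| = l/L$ then gives $|c_l| \leq (eL/l)^lN_1(P) \leq (4w)^{-l}N_1(P)$ for $l > k$.  So $Q(x) := \sum_{l \leq k}c_lx^l$ satisfies
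\[
|P(x) - Q(x)| \leq \tfrac13\{|x|/(4w)\}^kN_1(P) \qquad \text{for } |x| \leq w.
\]
With $r' := \min(r,w)$, Chebyshev's extremal inequality gives $|Q(w)| \leq (2w/r')^k\sup_{|x| \leq r'}|Q(x)|$.  Since $2w/r' \leq 1/r$, we obtain
\[
|P(w)| \leq r^{-k}N_2(P) + \tfrac13(2^{-k} + 4^{-k})N_1(P) \leq N_1(P) + r^{-k}N_2(P).
\]
By the Hahn--Banach theorem, evaluation at $w$ is a sum of two linear functionals, dominated by $N_1$ and $r^{-k}N_2$ respectively.  Represent them by signed measures $\Lambda_1$ on $[-1,1]$ and $\Lambda_2$ on $[-r,r]$, of total variations at most $1$ and $r^{-k}$.  Note that $\int x\,d\Lambda_1 = 0$.  Let $\lambda_1$ be the unit mass at $w$ minus $\Lambda_1$, and let $\lambda_2 := -\Lambda_2$.  Finally, replace the negative part of each by its reflection in the origin, taken with positive sign.  This preserves odd moments.
\end{proof}

The next proposition contains the main construction.

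\begin{prop}
\label{Prop:Core}
Let $s$ and $\delta$ be as in~\eqref{Eq:Range}, and let $m := \lceil C_0s\delta^{-2}\log p\rceil$ for a large universal constant $C_0$.  There exist $\HH \in \R^{m \times p}$ satisfying \textbf{(RI)} with constant $\delta/4$, and a random vector $\gamma$ with $\|\gamma\|_0 \leq s$ and $\sum_j\gamma_j \gtrsim \omega s\log^{1/2}p$, with the following property.  If $y \mid \gamma \sim N_m(\HH\gamma,I)$, then the laws of $y$ and $-y$ are at total variation distance $o(1)$.
\end{prop}

\begin{proof}
Write $d := \lfloor p/2\rfloor$, $\rho := s/p$ and $\tau := (\kappa\log p)^{1/2}$, and note that $s\tau^2/m \asymp \delta^2$.  Let $\Pi$ be the orthogonal projection of $\R^p$ that subtracts from the first $d$ coordinates their average, and leaves the others unchanged.

\medskip\noindent
\emph{Step 1: A factor model.}  Let $U,V \in \R^m$ and $\mathbf{\Xi} \in \R^{m \times p}$ have independent standard normal entries.  Independently of these, we will construct random $\gamma,\mu,v \in \R^p$, with $\|\mu\|_\infty,\|v\|_\infty \leq \tau$, such that
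\begin{equation}
\label{Eq:Exact}
\Pi\gamma = \Pi(\mu - rv), \qquad \langle\Pi\gamma,v\rangle = rm, \qquad \|\Pi\gamma\|_2^2 = (h - r^2)m,
\end{equation}
where $r \in [0,1]$ and $h \in [0,2]$ are deterministic.  Set
\[
\W := m^{-1/2}(U\mu^T + Vv^T) + \mathbf{\Xi}, \qquad \HH := m^{-1/2}\W\Pi.
\]
By~\eqref{Eq:Exact}, $\langle\Pi\gamma,\mu\rangle = hm$, so
\[
(1+h)U - \HH\gamma = U - rV - m^{-1/2}\mathbf{\Xi}\Pi\gamma.
\]
Given $(\gamma,\mu,v)$, each entry of this vector has variance $1+h$, and its covariance with the corresponding row of $\W\Pi$ is $m^{-1/2}\Pi(\mu - rv - \gamma) = 0$.  The rows are independent and jointly Gaussian.  Hence $y := (1+h)^{1/2}U$ satisfies
\begin{equation}
\label{Eq:Reg}
y \mid (\HH,\gamma) \sim N_m\bigl((1+h)^{-1/2}\HH\gamma,\,I\bigr).
\end{equation}

\medskip\noindent
\emph{Step 2: The law of one coordinate.}  In Cases II and III, we construct $r \in (0,1]$ and a law for $(\gamma_1,\mu_1,v_1)$ such that $|\mu_1|,|v_1| \leq \tau$, $|\gamma_1| \leq 3\tau$, the variable $\gamma_1 - \mu_1 + rv_1$ is constant, and
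\begin{equation}
\label{Eq:One}
\PP(\gamma_1 \neq 0) \leq \rho, \qquad \E\gamma_1 \gtrsim \omega\rho\tau, \qquad (d-1)\Cov(\gamma_1,v_1) = rm.
\end{equation}

\emph{Case III.}  Let $K := \lceil 10/\eta\rceil$ and $x_i := i/K$ for $1 \leq i \leq K$.  For $x_0 \in (0,1]$, Lagrange interpolation in the variable $x^2$ shows that every odd polynomial $P$ of degree less than $2K$ satisfies
\[
P(x_0) = \sum_{i=1}^K c_iP(x_i), \qquad c_i := \frac{x_0}{x_i}\prod_{1 \leq j \leq K,\, j \neq i}\frac{x_0^2 - x_j^2}{x_i^2 - x_j^2}.
\]
Here $\sum_i|c_i| \leq C_Kx_0$ for some $C_K \geq 1$, and we take $x_0 := \rho/(2C_K)$.  Let $\nu$ be the probability measure with masses proportional to $1$ at $\tau x_0$ and to $|c_i|$ at $-\mathrm{sgn}(c_i)\tau x_i$.  Its odd moments of order less than $2K$ vanish, and $\nu(\{\tau x_0\}) \geq 1 - \rho/2$.

Let $(\mu_1,v_1)$ equal each of $\pm(\tau,\tau)$ with probability $\rho/4$.  Otherwise, let $\mu_1 = 0$ and $v_1 \sim \nu$.  Then $\E\mu_1 = \E v_1 = 0$ and $\rho\tau^2/2 = \E\mu_1v_1 \leq \E v_1^2 \leq 2\rho\tau^2$.  Put
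\[
r := \frac{(d-1)\E\mu_1v_1}{m + (d-1)\E v_1^2} \asymp \delta^2, \qquad \gamma_1 := \mu_1 - r(v_1 - \tau x_0).
\]
Then $\E\gamma_1 = r\tau x_0$ and $\Cov(\gamma_1,v_1) = \E\mu_1v_1 - r\E v_1^2$, so~\eqref{Eq:One} holds.

\emph{Case II.}  Put $r := s\tau^2/(100m) \asymp \delta^2$, so that $r \geq p^{-3\kappa}$.  Apply Lemma~\ref{Lem:Moments} with
\[
L := \lceil\log p\rceil, \qquad k := \Bigl\lfloor\frac{\eta\log p}{2\log(1/r)}\Bigr\rfloor \geq 1.
\]
Then $w \asymp 1/\log(1/\delta)$, and $\lambda_2$ has mass at most $p^{\eta/2}$.  For some $z \in [0,\tau]$, the law of $(\mu_1,v_1)$ is the sum of four parts:
\begin{itemize}
\item the image of $\rho\lambda_1/4$ under $x \mapsto (\tau x,0)$;
\item the image of $\rho\lambda_2/4$ under $x \mapsto (\tau x,\tau x/r)$;
\item mass $\rho/4$ at each of $\pm(\tau,z)$;
\item the remaining mass, which is $1 - o(1)$, at the origin.
\end{itemize}
Let $\gamma_1 := \mu_1 - rv_1$, which vanishes on the second part.  Then $\PP(\gamma_1 \neq 0) \leq \rho$ and $\E\gamma_1 = \rho\tau w/4$.  The odd moments of $\mu_1$ of order at most $L$ vanish, and $\PP(v_1 \neq 0) \leq \bar\rho := \rho p^{\eta/2}$.  Since $\E v_1 = -\E\gamma_1/r$, we have
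\[
(d-1)\Cov(\gamma_1,v_1) = (d-1)\{\rho(\tau - rz)z/2 + (\E\gamma_1)^2/r\}.
\]
This is $o(s\tau^2)$ at $z = 0$ and at least $s\tau^2/10$ at $z = \tau$.  We choose $z$ to make it equal to $s\tau^2/100 = rm$.

\medskip\noindent
\emph{Step 3: Making the identities exact.}  In Cases II and III, draw the first $d$ triples $(\gamma_j,\mu_j,v_j)$ independently from the law of Step 2.  Let $g := \lceil s^{1/2}\log^2p\rceil$, and let $\gamma^\circ := (\gamma_1,\ldots,\gamma_d,0,\ldots,0)^T$.  Consider the event $\mathcal{G}$ on which $\|\gamma^\circ\|_0 \leq 3s/4$, $\sum_j\gamma_j^\circ \geq d\,\E\gamma_1/2$, and both
\[
D_1 := \|\Pi\gamma^\circ\|_2^2 - (d-1)\Var\gamma_1 \quad \text{and} \quad D_2 := \langle\Pi\gamma^\circ,v\rangle - rm
\]
lie in $[-g,g]$.  The standard deviations of $\|\gamma^\circ\|_0$ and $\sum_j\gamma_j^\circ$ are $O(s^{1/2})$ and $O(s^{1/2}\tau)$, and $s^{1/2}\omega \rightarrow \infty$.  Also, $D_1$ and $D_2$ are centred multiples of a sample variance and a sample covariance, and are $O_p(s^{1/2}\tau^2)$, because $\E\gamma_1^2 \leq 9\rho\tau^2$ and all variables are bounded by $3\tau$.  So $\PP(\mathcal{G}) = 1 - o(1)$.  We condition on $\mathcal{G}$, and define
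\[
x_* := (2 - D_1/g)^{1/2} \in [1,\sqrt3], \qquad z_* := -D_2/(gx_*) \in [-1,1].
\]
In Case I, we instead let the first $d$ triples be zero, and put $r := 0$, $g := s$, $x_* := \tau$ and $z_* := 0$.

In all cases, fix $g$ disjoint groups of $q := \lfloor d/g\rfloor$ indices in $\{d+1,\ldots,p\}$.  Choose one index uniformly and independently from each group, and give it the triple $(x_*,x_* + rz_*,z_*)$.  All remaining triples are zero.  Then $\|\Pi\gamma\|_2^2$ equals $s\tau^2$ in Case I and $(d-1)\Var\gamma_1 + 2g$ otherwise, so it is deterministic and at most $m$.  Thus~\eqref{Eq:Exact} holds.  Moreover, $\|\gamma\|_0 \leq s$ and $\sum_j\gamma_j \gtrsim \omega s\tau$.

\medskip\noindent
\emph{Step 4: Restricted isometry.}  The event $\mathcal{E} := \{\|U\|_2^2 \leq 2m,\ \|V\|_2^2 \leq 2m\}$ has probability $1 - o(1)$.  Let $b$ be a unit vector with $\|b\|_0 \leq 3s$.  Then $1 \geq \|\Pi b\|_2^2 \geq 1 - 3s/d = 1 - o(\delta)$.  On $\mathcal{E}$,
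\[
\|\HH b - m^{-1/2}\mathbf{\Xi}\Pi b\|_2 \leq 4\tau(6s/m)^{1/2}.
\]
For $l \leq m$, the singular values of an $m \times l$ standard Gaussian matrix lie within $l^{1/2} + t$ of $m^{1/2}$, with probability at least $1 - 2e^{-t^2/2}$ \citep[Theorem~II.13]{DS2001}.  The vectors $\Pi b$ lie in a union of at most $p^{3s}$ subspaces of dimension at most $3s$.  Taking $t := 3(s\log p)^{1/2}$ and $C_0$ large, we find that with probability $1 - o(1)$, all such $b$ have $|\,\|\HH b\|_2 - 1| \leq \delta/10$.  This implies \textbf{(RI)} with constant $\delta/4$.

\medskip\noindent
\emph{Step 5: Reduction to the first $d$ columns.}  Steps 5--7 show that the laws of $(U,\W)$ and $(-U,\W)$ are at total variation distance $o(1)$.  From now on we condition on $\mathcal{E}$, at a cost of $o(1)$; this leaves $U$ and $V$ independent.  Write $\phi_a(x) := \exp(a^Tx - \|a\|_2^2/2)$.  Densities, norms and inner products of functions are taken with respect to the standard Gaussian measure, so that $\langle\phi_a,\phi_{a'}\rangle = e^{a^Ta'}$.

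The mean $m^{-1/2}(\mu_jU + v_jV)$ of each column has squared length at most $8\tau^2$, and $e^{8\tau^2} = p^{8\kappa}$.  Given $U$, $V$ and the first $d$ triples and columns, the $\chi^2$ divergence of the last $p-d$ columns from pure noise is therefore at most
\[
(1 + p^{8\kappa}/q)^g - 1 = o(1),
\]
because $g/q \lesssim g^2/p \lesssim p^{-\eta}\log^4p$.  We may thus replace those columns by independent noise.  In Case I, $\W$ is now independent of $U$, and the claim follows.

In the other cases, we next remove the conditioning on $\mathcal{G}$, again at a cost of $o(1)$.  With $a := m^{-1/2}(\mu_1U + v_1V)$, define
\[
f_V^\pm := \E(\phi_{\pm a} \mid U,V),
\]
suppressing the dependence on $U$.  Let $P^\pm$ be the law of $(U,W_1,\ldots,W_d)$ when the columns are independent with density $f_V^\pm$ given $(U,V)$.  Since $(U,V)$ and $(-U,-V)$ have the same law, it remains to show that $\tv(P^+,P^-) = o(1)$.

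\medskip\noindent
\emph{Step 6: Case III.}  We change one column at a time.  Let $P_j$ be the law in which the first $j$ columns have density $f_V^-$ and the others have density $f_V^+$.  The laws $P_{j-1}$ and $P_j$ give the same joint distribution to $V$ and $\mathcal{D} := (U,(W_i)_{i \neq j})$.  Let $V'$ be a conditionally independent copy of $V$ given $\mathcal{D}$, and put $R := V^TV'/m \in [-2,2]$.  By the Cauchy--Schwarz inequality,
\[
4\tv(P_{j-1},P_j)^2 \leq \E\bigl\|\E(f_V^+ - f_V^- \mid \mathcal{D})\bigr\|_2^2 = \E\langle f_V^+ - f_V^-,\,f_{V'}^+ - f_{V'}^-\rangle.
\]
The atoms at $\pm(\tau,\tau)$ cancel from $f_V^+ - f_V^-$.  So, with $\nu_l$ the $l$th moment of $\nu$,
\begin{equation}
\label{Eq:Hybrid}
\langle f_V^+ - f_V^-,\,f_{V'}^+ - f_{V'}^-\rangle = 4(1-\rho/2)^2\sum_{l \text{ odd}}\frac{\nu_l^2R^l}{l!} \leq 4(\tau^2|R|)^{2K}e^{\tau^2|R|}.
\end{equation}

We now show that $R$ is polynomially small.  Given $(U,V)$, the vector $a$ has mean zero and $\E\|a\|_2^2 \lesssim \rho\tau^2$.  If $a'$ is an independent copy of $a$ given $(U,V)$, then $e^t \leq 1 + t + t^2e^{|t|}$ gives
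\[
\|f_V^\pm\|_2^2 = \E e^{a^Ta'} \leq 1 + p^{8\kappa}(\E\|a\|_2^2)^2 \leq 1 + T/d, \qquad T := sp^{-3\eta/4}.
\]
Consider the reference law $Q$ under which $U$ keeps its law, $V \sim N_m(0,I)$, and the columns in $\mathcal{D}$ are pure noise, all independently, while $V'$ is drawn from the same kernel given $\mathcal{D}$ as before.  The likelihood ratio of $(V,\mathcal{D},V')$ with respect to $Q$ is
\[
\frac{\mathbf{1}\{\|V\|_2^2 \leq 2m\}}{Q(\|V\|_2^2 \leq 2m)}\prod_{i \neq j}f_V^\pm(W_i),
\]
with the appropriate signs, and its second moment under $Q$ is at most $2e^T$.  Under $Q$, the vectors $V$ and $V'$ are independent, so $R$ is centred normal given $V'$, with variance at most $2/m$.  Since $m \geq s \geq p^{2/3-\eta}$, another application of Cauchy--Schwarz yields
\[
\PP(|R| > p^{-\eta/4}) \leq \bigl\{4\exp(T - mp^{-\eta/2}/4)\bigr\}^{1/2} \leq \exp(-p^{1/4}).
\]
As $K \geq 10/\eta$, the expectation of~\eqref{Eq:Hybrid} is at most $p^{-4}$.  Summing over $j$ gives $\tv(P^+,P^-) \leq 1/p$.

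\medskip\noindent
\emph{Step 7: Case II.}  Fix $U$.  The density $f_0^+$, obtained by putting $V = 0$, depends only on the coordinate of its argument along $U$, and $f_0^+ \geq \PP(\mu_1 = 0) \geq 1/2$.  We first compare the law of the $d$ columns with the product of $d$ copies of $f_0^+$.  The $\chi^2$ divergence is $\E(I^d) - 1$, where $I := \int f_V^+f_{V'}^+/f_0^+$, and $V'$ is now an independent copy of $V$.

Write $m^{-1/2}V = \alpha U/\|U\|_2 + V_\perp$ with $V_\perp \perp U$, define $\alpha'$ and $V'_\perp$ similarly, and put $R := V_\perp^TV'_\perp \in [-2,2]$.  Let $b := m^{-1/2}\|U\|_2\mu_1$, let $(b',v_1')$ be an independent copy of $(b,v_1)$, and define the univariate density $F_\alpha := \E\phi_{b + \alpha v_1}$.  Integrating out the directions orthogonal to $U$ gives
\[
I = 1 + \int\frac{(F_\alpha - F_0)(F_{\alpha'} - F_0)}{F_0} + \int\frac{\E\{\phi_{b+\alpha v_1}\phi_{b'+\alpha'v_1'}(e^{v_1v_1'R} - 1)\}}{F_0},
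\]
where the expectations are over the loadings only.  Since $\|\partial_t\phi_t\|_2^2 = (1+t^2)e^{t^2}$, we have
\[
\|F_\alpha - F_0\|_2 \leq \bar\rho\tau|\alpha|(1 + 8\tau^2)^{1/2}p^{4\kappa}.
\]
Also, $|e^{v_1v_1'R} - 1| \leq \tau^2p^{2\kappa}|R|\mathbf{1}\{v_1v_1' \neq 0\}$.  Therefore $I \leq 1 + \bar\rho^2p^{11\kappa}(|\alpha\alpha'| + |R|)$, and
\[
\E(I^d) \leq \E\exp\{T(|\alpha\alpha'| + |R|)\}, \qquad T := s^2p^{\eta + 11\kappa - 1}.
\]
Here $Tm^{-1/2} \leq s^{3/2}p^{\eta + 11\kappa - 1} \leq p^{-\eta/2 + 11\kappa} = o(1)$.  Removing the conditioning on $\|V\|_2$ costs a factor $1 + o(1)$, after which $\alpha\alpha'$ and $R$ are centred normal given $V'$, with variances at most $2/m$.  So $\E(I^d) = 1 + o(1)$, uniformly in $U$.  The same argument applies to $f^-$.

It remains to compare the two product laws.  By the vanishing of odd moments,
\[
\|f_0^+ - f_0^-\|_2^2 = 4\sum_{l \text{ odd}}\frac{(\E\mu_1^l)^2(\|U\|_2^2/m)^l}{l!} \leq 4\sum_{l > L}(2e\kappa)^l \leq 8p^{-5}.
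\]
Their total variation distance is thus at most $d\|f_0^+ - f_0^-\|_2 = o(1)$, and $\tv(P^+,P^-) = o(1)$.

\medskip\noindent
\emph{Step 8: Fixing the design.}  Return to the model of Steps 1--3.  The pairs $(\HH,y)$ and $(\HH,-y)$ are at total variation distance $o(1)$, and this distance is the expectation over $\HH$ of the distance between the conditional laws of $y$ and $-y$.  By Markov's inequality and Step 4, with probability $1 - o(1)$ the conditional distance is $o(1)$ and \textbf{(RI)} holds with constant $\delta/4$.  Fix such an $\HH$.  By~\eqref{Eq:Reg}, the conditional law of $(1+h)^{-1/2}\gamma$ given $\HH$ has the required properties.
\end{proof}

We remark that $\W$ is within $o(1)$ of pure noise in total variation, so that a typical realisation of $m^{-1/2}\mathbf{\Xi}\Pi$ can serve as $\HH$.  By Step 5, it is enough to consider the first $d$ columns in Cases II and III.  Let $(U',V')$ be an independent copy of $(U,V)$, and let $\bar{R}$ be the sum of the four values $|x^Tx'|/m$ with $x \in \{U,V\}$ and $x' \in \{U',V'\}$.  The inner product of the two column densities is at most $1 + O(\bar\rho^2\tau^2p^{8\kappa})\bar{R}$ in Case II, and at most $1 + O(\rho^2\tau^4p^{8\kappa})\bar{R}^2$ in Case III.  One plus the $\chi^2$ divergence is therefore at most $\E\exp\{o(m^{1/2})\bar{R}\}$ or $\E\exp\{o(m)\bar{R}^2\}$, and both are $1 + o(1)$.

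\begin{proof}[Proof of Theorem~\ref{Thm:Lower}]
Take $\HH$ and $\gamma$ from Proposition~\ref{Prop:Core}, and choose $C$ so that $n \geq m+1$.  Put $t := \theta/2$ and $\ell_j := (t^2 + \|H_j\|_2^2)^{1/2}$, so that $1 - \delta/4 \leq \ell_j^2 \leq 1 + \delta/2$.  Define
\[
X_0 := n^{1/2}(1,0,\ldots,0)^T, \qquad X_j := n^{1/2}\ell_j^{-1}(t,H_j^T,0,\ldots,0)^T.
\]
These columns have length $n^{1/2}$, and $\Theta_j = t/\ell_j \leq \theta$.  Apart from zero rows, $\Z$ equals $\HH\,\mathrm{diag}(\ell_j^{-1})$, so \textbf{(RI)} holds with constant $\delta$.  Let
\[
\beta_G := \sigma n^{-1/2}t\sum_{j=1}^p\gamma_j, \qquad \beta_j := -\sigma n^{-1/2}\ell_j\gamma_j \quad (1 \leq j \leq p).
\]
Then $\X\beta = -\sigma(0,(\HH\gamma)^T,0,\ldots,0)^T$.  The laws of $\beta$ and $-\beta$ are the required priors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Upper}]
Take $A \geq \max(C_1,20\eta^{-1/2})$.  We have
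\[
n^{1/2}(\tilde\beta_G - \beta_G^0)/\sigma - \xi_0 = -\sum_j\Theta_j\{f_j(u_j) - \gamma_j\},
\]
and must show that this is $O(\theta sw)$ with probability $1 - o(1)$.  The vectors $y + \xi'$ and $y - \xi'$ are independent.  We condition on the first, and work on the event of Lemma~\ref{Lem:Lasso}.  Then
\[
u \sim N_p(\bar{u},2\Gamma), \qquad \bar{u} := \gamma + e, \qquad e := (\Gamma - I)(\gamma - \hat\gamma).
\]

By \textbf{(RI)}, every submatrix of $\Gamma - I$ with at most $s$ rows and $s$ columns has operator norm at most $\delta$.  Splitting $\gamma - \hat\gamma$ into ordered blocks of size $s$, we deduce that $\|e_T\|_2 \leq C_1\delta(s\log p)^{1/2}$ whenever $|T| \leq s$.  Let $J$ be the union of the support of $\gamma$ and the indices of the $s$ largest $|e_j|$.  Since $\delta^{1/2}\log(1/\delta) \leq 1$,
\[
|J| \leq 2s, \qquad \|e_J\|_1 \leq 2sw, \qquad |\bar{u}_j| \leq C_1\delta\log^{1/2}p \leq \delta^{1/2}w \quad \text{for } j \notin J.
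\]

The function $\psi$ is increasing and fixes every multiple of $\pi w$, so $|\psi(x) - x| \leq \pi w$.  Next, $4^k/\binom{2k}{k} \leq 2k \leq 10\log p$ and $2k/w \leq 10A^{-1}\log^{1/2}p$.  Hence for $l = 1,2,3$,
\begin{equation}
\label{Eq:Flat}
|\psi^{(l)}(x)| \leq 2k(2k/w)^{l-1}|\sin(x/w)|^{2k-2} \leq \begin{cases} 10\log^2p & \text{for all } x, \\ 10p^{-3}\log^2p & \text{for } |x| \leq \delta^{1/2}w, \end{cases}
\end{equation}
where we have used $\delta^{k-1} \leq p^{-3}$.  The conditional bias therefore satisfies
\[
\Bigl|\sum_j\Theta_j\{\psi(\bar{u}_j) - \gamma_j\}\Bigr| \leq \theta\bigl(2\pi sw + 2sw + 10wp^{-2}\log^2p\bigr) \lesssim \theta sw.
\]

For the variance, let $\varrho_{ij} := \Gamma_{ij}(\Gamma_{ii}\Gamma_{jj})^{-1/2}$.  Since $\E f_j^{(l)}(u_j) = \psi^{(l)}(\bar{u}_j)$, the Hermite expansion gives
\[
\Var\sum_j\Theta_jf_j(u_j) = \sum_{l \geq 1}\sum_{i,j}\varrho_{ij}^lc_{il}c_{jl}, \qquad c_{jl} := \Theta_j\frac{(2\Gamma_{jj})^{l/2}\psi^{(l)}(\bar{u}_j)}{(l!)^{1/2}}.
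\]
We have $|a_i| \leq w$ and $e^{4k^2/w^2} \leq p^{\eta/4}$, so $\sum_{l \geq 1}c_{jl}^2 = \Theta_j^2\Var f_j(u_j) \leq \theta^2p^\eta$.  The squares of any $s$ off-diagonal entries in a row of $\Gamma$ sum to at most $\delta^2$.  Consequently,
\[
\sum_j\varrho_{ij}^4 \lesssim 1 + \delta^4 + p\delta^4/s^2 \lesssim 1.
\]
The matrices $(\varrho_{ij}^l)$ with $l \geq 4$ thus have uniformly bounded operator norms, and these terms contribute $O(\theta^2p^{1+\eta})$ in total.

For $l \leq 3$, the restriction of $(\varrho_{ij}^l)$ to $J \times J$ has bounded operator norm.  This follows from \textbf{(RI)} for $l = 1$, and from $\sum_{j \in J}\varrho_{ij}^2 \lesssim 1$ for $l = 2,3$.  By~\eqref{Eq:Flat}, the pairs in $J \times J$ contribute $O(\theta^2s\log^4p)$, and the other pairs contribute $O(\theta^2p^{-1}\log^4p)$.

The conditional variance is therefore $O(\theta^2p^{1+\eta}) = O(\theta^2s^2p^{-\eta})$.  This is $o(\theta^2s^2w^2)$, because $w \geq \log^{-1/2}p$.  Chebyshev's inequality completes the proof.
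\end{proof}

\end{document}
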